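# Multipartite entanglement can outperform all pairwise entanglement on broadcast channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement-assisted capacity region of a broadcast channel is usually defined with a separate supply of entanglement between the sender and each receiver. We show that a state shared jointly by all parties can do better, for independent messages and receivers who neither cooperate nor know each other's messages. First, there is a *classical* discrete memoryless channel with two receivers whose sum capacity is strictly larger with tripartite entanglement than with unlimited bipartite entanglement. We do not compute the size of this gap. Second, there are quantum channels with $K$ receivers on which the gain is a factor arbitrarily close to $K$, the largest possible. For these channels we find the capacity region under every network of independent entanglement sources, to leading order in a size parameter. Networks whose sources link the sender to different maximal groups of receivers give different regions. Third, qubit stabilizer states, including GHZ states, never improve on EPR pairs for any broadcast channel. All systems are finite-dimensional.

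## I. Introduction

A broadcast channel carries independent messages from one sender to several receivers, who decode separately. Dupuis, Hayden and Li [1] studied a quantum broadcast channel $\mathcal N^{A'\to B_1B_2}$ whose sender shares unlimited EPR pairs with each receiver. Expressed in bits per channel use, their theorem says that every state on $A_1A_2A'$ yields the achievable rates

$$
\begin{aligned}
R_1&\le I(A_1;B_1),\\
R_2&\le I(A_2;B_2),\\
R_1+R_2&\le I(A_1;B_1)+I(A_2;B_2)-I(A_1;A_2).
\end{aligned}\tag{1}
$$

This has the form of Marton's classical region [2], and its regularization is the capacity region of their model. One-shot, common-message and universal versions have since been obtained [3]–[5]. The authors of [1] were struck that the penalty $I(A_1;A_2)$ disappears from their unassisted region. They also asked how far free entanglement brings the quantum theory into line with the classical one.

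With a single receiver, "free entanglement" is unambiguous, because EPR pairs achieve the same capacity as arbitrary shared states [6]. With two receivers there is a choice. The penalty in (1) arises in [1] from decoupling the receivers' shares, and the converse there relies on the independence of those shares. We ask whether the resulting limit belongs to the channel or only to the EPR pairs.

There are reasons to expect that the choice is immaterial. Each receiver's error probability depends only on his own reduced state. Entanglement held by the receivers alone is useless [7]. A GHZ state looks like shared randomness once any one party is ignored. Nevertheless the choice matters, and we prove three results about it.

1. Some classical channel with two receivers and finite alphabets has a strictly larger sum capacity with tripartite entanglement than with any amount of bipartite entanglement (Theorem 1). Thus the regularization of (1) can be exceeded even on a classical channel.
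2. For each $K\ge2$ there is a family of entanglement-breaking channels whose capacity region, to leading order, is a multiple of the polytope spanned by the groups of receivers that share a source with the sender (Theorem 2). The gain over pairwise entanglement tends to the optimal factor $K$. No source can in general be replaced by sources that each miss one of its receivers.
3. On every broadcast channel, qubit stabilizer states on any number of parties can be replaced by EPR pairs (Theorem 3).

Entanglement is known to increase the capacity of some classical interference channels [8], multiple-access channels [9] and channels with state [10]. For classical broadcast channels, Yao and Jafar noted in 2026 that no gain had been found even over unassisted coding [11]. They determined the capacity region under the stronger resource of non-signalling correlations, and showed that it can exceed time sharing between schemes that assist one receiver each [12].

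The closest precedent we know for Theorem 2 concerns the computation of sums over a quantum multiple-access channel. There, entanglement among $S\ge4$ transmitters can beat entanglement among any $S-1$ of them, while tripartite entanglement adds nothing to bipartite entanglement [13]. Single uses of entanglement-assisted broadcast networks were studied in [14]. Auxiliary quantum systems, one per receiver and with a jointly charged cost, occur in Winter's entanglement-assisted Gray–Wyner region, reported in [15] (see also [16]). Our rate formula in Section V uses auxiliary systems in the same way. Other borrowed tools are credited where they appear.

Section II defines the model, and Section III gives an overview of the two constructions. Section IV treats a single-letter optimization problem, which Section V converts into a classical channel. Section VI deals with quantum channels and more receivers, Section VII with stabilizer states, and Section VIII with open questions.

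## II. Background and notation

All systems are finite-dimensional, with no bound imposed on the dimensions of shared states. Logarithms are to base 2. We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, and $h_2$ for the binary entropy. Superscripts indicate reduced states, and $\psi=|\psi\rangle\langle\psi|$. Appendix A states the standard results that we use besides the basic entropy inequalities.

### A. Entanglement networks and their capacity regions

Let $\mathcal N^{A'\to B_1\cdots B_K}$ be a channel from Alice to Bobs $1,\dots,K$. In a code of length $n$, Alice holds independent uniform messages $M_k$, each with at least $2^{nR_k}$ values. The parties share a state on $T_0T_1\cdots T_K$ that is independent of the messages. Alice applies a message-dependent channel $T_0\to A'^n$, and Bob $k$ estimates $M_k$ by measuring $B_k^nT_k$. A tuple of nonnegative rates is *achievable* if the probability that some Bob errs can be made to vanish as $n\to\infty$.

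A *network* is a family $\mathcal H$ of nonempty subsets of $\{1,\dots,K\}$ that contains the singletons and is closed under taking nonempty subsets. In an *$\mathcal H$-assisted* code, all parties know a classical random variable. Given its value, the shared state is a tensor product of *sources*, one for each $e\in\mathcal H$. Source $e$ is an arbitrary state of Alice and the Bobs in $e$.

Let $\mathcal C_{\mathcal H}(\mathcal N)$ be the closure of the set of achievable tuples, and $S_{\mathcal H}(\mathcal N)$ its largest sum rate. The subscript "pair" refers to the network of singletons, and "all" to the network of all nonempty subsets. By teleportation and superdense coding, the region for qubit transmission is $\frac12\mathcal C_{\mathcal H}$, so our results apply equally to quantum messages.

Additional independent sources shared only among Bobs would change nothing [7]. Each Bob could prepare his share locally without affecting his own error probability. Thus $\mathcal C_{\rm pair}$ accounts for bipartite entanglement between every two parties.

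With any shared state, $R_k$ is at most the entanglement-assisted capacity of the channel to Bob $k$, and EPR pairs achieve that capacity [6]. Time sharing gives

$$
\mathcal C_{\rm pair}(\mathcal N)\subseteq\mathcal C_{\rm all}(\mathcal N)\subseteq K\,\mathcal C_{\rm pair}(\mathcal N).\tag{2}
$$

In converse proofs we fix a value of the shared random variable for which the error is at most its average. The sources are then independent. Fano's inequality, data processing and $I(M_k;T_k)=0$ give

$$
nR_k\le I(M_kT_k;B_k^n)+o(n).\tag{3}
$$

For two receivers and pairwise assistance, $M_1T_1$ and $M_2T_2$ are independent and can serve as $A_1$ and $A_2$ in (1). Hence $\mathcal C_{\rm pair}$ is the regularized region of [1], measured in bits.

## III. Overview of the constructions

Suppose Alice needs each Bob to hold a system $U_k$ that is correlated with some part $X$ of her input. This restricts her freedom to choose $X$, and so costs rate. If the Bobs' systems start out independent, the natural cost is $I(X;U_1)+I(X;U_2)$. If Alice starts with a purification of their joint state, she pays only $I(X;U_1U_2)$. When the two systems are independent given $X$, the saving is $I(U_1;U_2)$, a term like the penalty in (1).

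For classical $U_k$, shared randomness obtains the same saving. We therefore need a problem in which every nearly optimal $U_k$ is correlated with $X$ in a way that classical conditioning cannot remove. Section IV builds one from the magic square. Section V embeds it in a broadcast channel whose pairwise converse is accurate enough to detect the saving.

The quantum construction is more direct. The channel estimates a pure state $\psi$ from its input and sends each Bob a copy, rotated by a unitary of Alice's choice. A Bob can read the rotation if he holds further copies of $\psi$ as a reference. A single symmetric state supplies such references to all Bobs at once. Independent sources must instead compete for the limited information that the channel's estimate can carry about them.

## IV. Single-letter version

A *test* is a classical channel $P(y|x,a)$ with finite alphabets $\mathcal X,\mathcal A,\mathcal Y$. A *strategy* is a state

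$$
\omega^{XAU}=\sum_{x,a}p(x)\,|x\rangle\langle x|\otimes|a\rangle\langle a|\otimes\rho_{a|x}^U,
$$

where $\rho_{a|x}\ge0$ and each $\rho_x=\sum_a\rho_{a|x}$ has unit trace. The dimension of $U$ is unrestricted. Let $Y$ be generated from $(X,A)$ by the test, and put

$$
J(\omega)=H(X)-2I(X;U)-\tfrac12H(Y|U).
$$

The *doubled* state on $XA_1U_1A_2U_2$ contains two copies of $AU$ that are independent given $X$. Define

$$
\Theta_0=\sup_{\omega:\,I(X;U)=0}J(\omega),\qquad
\Theta=\sup_\omega J(\omega),\qquad
\Theta^+=\sup_\omega\big[J(\omega)+I(U_1;U_2)\big].
$$

Clearly $\Theta_0\le\Theta\le\Theta^+$. We show that both inequalities can be strict.

**Lemma 1.** *There is a test with $|\mathcal X|$ prime and $\Theta>\Theta_0$.*

*Proof.* Number the cells of a $3\times3$ square from 1 to 9, row by row, and call its rows and columns *lines*. An assignment of bits to a line is *valid* if its parity is odd for the last column and even for every other line. Index the four valid assignments of each line by $\mathcal A=\{1,2,3,4\}$.

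Let $\mathcal X$ consist of $N$ copies of each line and one extra symbol $*$. The output is a pair $Y=(Q,F)$, consisting of a cell and a bit.

- If $x$ is a copy of line $\ell$, then $Q$ is a uniform cell of $\ell$, and $F$ is the bit that assignment $a$ puts in that cell.
- If $x=*$, then $(Q,F)=(1,0)$.

There are infinitely many primes $6N+1$, so it suffices to prove $\Theta>\Theta_0$ for all large $N$.

*A lower bound on $\Theta$.* The Mermin–Peres square [17] assigns traceless $\pm1$-valued observables on $\mathbb C^4$ to the cells. Those in a line commute, and their joint eigenvalues, read as bits, are the valid assignments. For a copy of a line, let $\rho_{a|x}$ be one quarter of the joint eigenprojector for $a$. Let $\rho_*$ be maximally mixed on the $+1$ eigenspace of the observable in cell 1. Give $*$ weight $1/4$ and every other symbol weight 1, and normalize to obtain $p$.

With $s=p(*)$ we have

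$$
H(X)=\log(6N+\tfrac14)+2s,\qquad I(X;U)\le\sum_xp(x)D(\rho_x\|\mathbb I/4)=s.
$$

Measuring the observable in cell $Q$ reveals $F$, so $H(Y|U)\le\log9$. Hence

$$
\Theta\ge\log(2N)+\log\Big(1+\frac1{24N}\Big)\ge\log(2N)+\frac1{24N}.\tag{4}
$$

*An upper bound on $\Theta_0$.* Consider any strategy with $\rho_x=\sigma$ whenever $p(x)>0$, and with $J\ge\log(2N)$. The estimates below hold as $N\to\infty$, uniformly over these strategies.

Let $s=p(*)$, which is less than 1. Let $\mu$ be the distribution of the line given $X\ne*$, and put $\Delta=\log6-H(\mu)$. Then

$$
H(X)\le h_2(s)+(1-s)\big(\log(6N)-\Delta\big).
$$

A uniform line produces a uniform cell. Convexity and data processing therefore give $\log9-H(Q)\le s\log9+(1-s)\Delta$. Moreover, $Q$ is independent of $U$. Using $h_2(s)\le s\log(e/s)$, we obtain

$$
0\le J-\log(2N)\le s\log\frac{e}{2Ns}-\frac{1-s}2\Delta-\frac12H(F|QU).\tag{5}
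$$

The first term on the right is at most $(\log e)/(2N)$, and it is negative for $s>e/(2N)$. Thus $s$, $\Delta$ and $H(F|QU)$ are all $O(1/N)$. In particular, for large $N$ every line has $\mu(\ell)\ge1/12$, and $\Pr\{Q=1\}\ge1/20$.

We claim that

$$
\beta:=\Pr\{F=1\mid Q=1,\ X\ne*\}=\tfrac12+o(1).\tag{6}
$$

This is the usual rigidity argument for the magic square (compare [18]). Let $|\Psi\rangle$ purify $\sigma$. Given the line $\ell$, the variable $A$ decomposes $\sigma$ into an ensemble. After enlarging the purifying system, we may take each of these six ensembles to be produced by a projective measurement on it. The bits of its outcome define commuting $\pm1$ observables $O'_{\ell,v}$ for $v\in\ell$.

For every cell $v$ we have $H(F|U,Q=v,X\ne*)=O(1/N)$. By Fact 3, there are $\pm1$ observables $O_v$ on $U$ such that

$$
O_v|\Psi\rangle\approx O'_{\ell,v}|\Psi\rangle\qquad(v\in\ell),
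$$

where $\approx$ means that the norm of the difference is $o(1)$. For the three cells $u,v,w$ of a line, in any order, it follows that $O_uO_v|\Psi\rangle\approx\pm O_w|\Psi\rangle$. The sign is negative only for the last column.

Relations of this kind can be applied inside any product of boundedly many $O_v$'s acting on $|\Psi\rangle$. Indeed, the factors to the right of the relation can be transferred one at a time to the purifying system, where they commute with every $O_v$. Consequently

$$
O_2O_1O_5O_4|\Psi\rangle\approx O_3O_6|\Psi\rangle\approx-O_9|\Psi\rangle\approx-O_8O_7|\Psi\rangle\approx-O_2O_5O_1O_4|\Psi\rangle.
$$

Inserting this relation between $O_2$ and $O_4$ gives $O_1O_5|\Psi\rangle\approx-O_5O_1|\Psi\rangle$. For a line $\ell$ through cell 5, expectations in $\Psi$ therefore satisfy

$$
\langle O_1\rangle=\langle O'_{\ell,5}O_1O'_{\ell,5}\rangle=\langle O_5O_1O_5\rangle+o(1)=-\langle O_1\rangle+o(1).
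$$

Thus $\langle O'_{\ell,1}\rangle=o(1)$ for both lines through cell 1, which proves (6).

Now condition on $Q=1$ and set $t=s/\Pr\{Q=1\}$. The state of $U$ is $\sigma$ whether or not $X=*$. The conditional state of $FU$ can therefore be produced in two steps. First draw $F'U$ from the state of $FU$ given $Q=1$ and $X\ne*$. Then reset the bit to zero, independently, with probability $t$. Hence $H(F|U,Q=1)\ge H(F|F'U)=\beta h_2(t)$, and for large $N$,

$$
H(F|QU)\ge\frac s4\log\frac1{20s}.
$$

If $s=0$, then (5) gives $J=\log(2N)$. Otherwise it gives

$$
0\le J-\log(2N)\le s\Big[\log\frac e{2Ns}-\frac18\log\frac1{20s}\Big].
$$

The bracket can be nonnegative only if $s=O(N^{-8/7})$. Therefore

$$
\Theta_0\le\log(2N)+O(N^{-8/7}\log N),
$$

which is smaller than the right side of (4) for large $N$. ∎

**Lemma 2.** *For every test, $\Theta>\Theta_0$ implies $\Theta^+>\Theta$.*

*Proof.* Suppose that $\Theta^+=\Theta$, and take a sequence of strategies with $J\to\Theta$. Along this sequence $I(U_1;U_2)\to0$. Put $\sigma=\sum_xp(x)\rho_x$ and $\delta_x=\rho_x-\sigma$. By Pinsker's inequality,

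$$
\omega^{U_1U_2}-\sigma\otimes\sigma=\sum_xp(x)\,\delta_x\otimes\delta_x
$$

tends to zero in trace norm. Fix $x$, and let $O$ be the sign of $\delta_x$. Testing against $O\otimes O$ gives

$$
p(x)\|\delta_x\|_1^2\le\sum_{x'}p(x')\big(\operatorname{Tr}O\delta_{x'}\big)^2\le\big\|\omega^{U_1U_2}-\sigma\otimes\sigma\big\|_1\to0.
$$

For each $x$, Fact 1 replaces the conditional state of $AU$ by one with marginal $\sigma$, at distance at most $2\|\delta_x\|_1^{1/2}$. Since $\mathcal X$ is fixed, we obtain strategies $\omega'$ with the same $p$, with $I(X;U)=0$, and with $\|\omega-\omega'\|_1\to0$. Fact 2, which does not involve the dimension of $U$, gives

$$
J(\omega)\le H(X)-\tfrac12H(Y|U)_\omega=J(\omega')+o(1)\le\Theta_0+o(1).
$$

Thus $\Theta=\Theta_0$. ∎

## V. Classical channels

**Theorem 1.** *There is a classical discrete memoryless broadcast channel $\mathcal N$, with two receivers and finite alphabets, such that*

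$$
S_{\rm all}(\mathcal N)>S_{\rm pair}(\mathcal N).
$$

*A sum rate above $S_{\rm pair}(\mathcal N)$ is achieved using one copy per channel use of a fixed tripartite pure state whose marginal on the two receivers is separable.*

Fix a test from Lemma 1. Identify $\mathcal X$ with the prime field $\mathbb F_q$ and $\mathcal Y$ with a cyclic group. For an integer $m\ge1$, let $\mathsf C=\mathbb F_q^m\times\mathbb F_q$, and define

$$
f\big((u_1,b_1),(u_2,b_2)\big)=u_1\cdot u_2+b_1+b_2\in\mathbb F_q.
$$

The input of the channel $\mathcal N_m$ is a pair of triples $(c_k,a_k,z_k)\in\mathsf C\times\mathcal A\times\mathcal Y$, for $k=1,2$. The channel computes $x=f(c_1,c_2)$. Independently for each $k$, it draws $Y_k\sim P(\cdot|x,a_k)$ and gives Bob $k$ the pair $(c_k,G_k)$, where

$$
G_k=\begin{cases}(1,\ z_k)&\text{with probability }1/4,\\ (2,\ z_k+Y_k)&\text{with probability }1/4,\\ \text{an erasure}&\text{with probability }1/2.\end{cases}
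$$

The first alternative ensures that Alice gains nothing by using $z_k$ to cancel $Y_k$. Put $c_m^0=2\log|\mathsf C|-\log q+\log|\mathcal Y|$. We will prove

$$
S_{\rm all}(\mathcal N_m)\ge c_m^0+\Theta^+,\qquad S_{\rm pair}(\mathcal N_m)\le c_m^0+\Theta+\varepsilon_m,\tag{7}
$$

where $\varepsilon_m\to0$. By Lemmas 1 and 2, Theorem 1 then follows on taking $m$ large.

### A. Achievable rates

Fix a strategy and form its doubled state. Adjoin a uniform $C_1\in\mathsf C$ independent of this state. Choose $C_2$ uniformly among the $|\mathsf C|/q$ solutions of $f(C_1,C_2)=X$. Then

$$
H(C_2|C_1U_1U_2)=\log|\mathsf C|-\log q+H(X|U_1U_2).\tag{8}
$$

Let $\tau=\omega^{U_1U_2}$, which is separable. The parties share $n$ copies of a purification of $\tau$. Bob $k$ holds $U_k^n$, and Alice holds the purifying systems.

Each message has two parts, $M_k'$ and $M_k''$. To encode the first parts, take $n$ copies of the state just constructed and adjoin

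$$
M_1'=C_1^n,\qquad M_2'=g_n(C_2^n).
$$

Call the result $\Omega$. By Fact 4, at any rate below (8) we can choose $g_n$ so that the marginal of $\Omega$ on $M_1'M_2'U_1^nU_2^n$ is within $o(1)$ of two independent uniform messages tensored with $\tau^{\otimes n}$. Fact 1 gives a state $\Omega'$ that has exactly this marginal, has the same classical registers, and satisfies $\|\Omega-\Omega'\|_1\to0$.

Conditioned on any value of $(M_1',M_2')$, the state $\Omega'$ is an extension of $\tau^{\otimes n}$. Alice can therefore produce it by measuring her purifying systems. She uses the outcomes $C_k^n,A_k^n$ as channel inputs, and takes $z_k^n$ to be a codeword for $M_k''$.

Up to $o(1)$, we may compute the error probability in $\Omega$. There each Bob recovers $M_k'$ from $C_k^n$ without error. Also, after averaging over the first parts of the messages, $z_k\mapsto G_kU_k$ is a memoryless classical–quantum channel. For uniform $z_k$, its Holevo information is

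$$
\tfrac14\log|\mathcal Y|+\tfrac14\big(\log|\mathcal Y|-H(Y|U)\big).
$$

By Fact 5, Bob $k$ can decode $M_k''$ at any smaller rate. The four rates add up to

$$
c_m^0+H(X|U_1U_2)-\tfrac12H(Y|U)=c_m^0+J(\omega)+I(U_1;U_2),
$$

because conditional independence gives $I(X;U_1U_2)=2I(X;U)-I(U_1;U_2)$. This proves the first inequality in (7), with a shared state of the promised form.

### B. Converse for pairwise entanglement

The inner product is a two-source extractor [19]. We need the following entropic form of this property, proved in Appendix B. It says that whatever $C_1$ and $C_2$ separately reveal about $X$ must be paid for separately.

**Lemma 3.** *For fixed $q$ there is a sequence $\varepsilon_m\to0$ with the following property. For every $n$ and all random variables $C_1,C_2\in\mathsf C^n$, with $X=f(C_1,C_2)$ computed coordinatewise,*

$$
H(C_1C_2)+I(X;C_1)+I(X;C_2)\le n\big(2\log|\mathsf C|-\log q+\varepsilon_m\big)+H(X).
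$$

Consider a pairwise-assisted code, and let $C_k,G_k,X$ now denote whole blocks. The systems $V_k=M_kT_k$ are independent. Since $X$ is a function of the classical pair $C_1C_2$,

$$
\sum_kI(V_k;C_kX)\le\sum_kI(V_k;C_1C_2)\le I(V_1V_2;C_1C_2)\le H(C_1C_2).
$$

Set $U_k=V_kC_k$. The chain rule and Lemma 3 give

$$
\sum_kI(V_k;C_k)\le n\big(2\log|\mathsf C|-\log q+\varepsilon_m\big)+H(X)-\sum_kI(X;U_k).
$$

The choice among the three alternatives for one letter of $G_k$ has entropy $3/2$. Therefore

$$
I(V_k;G_k|C_k)\le n\big(\tfrac32+\tfrac12\log|\mathcal Y|\big)-H(G_k|U_k).
$$

Combining these bounds with (3), we get

$$
n(R_1+R_2)\le n(c_m^0+3+\varepsilon_m)-H(X)+\sum_k\big[H(X|U_k)-H(G_k|U_k)\big]+o(n).\tag{9}
$$

We now use the telescoping identity from the Gel'fand–Pinsker converse [20]. Put $U_{k,i}=U_kG_k^{>i}$. Taking successive differences of $H(X^{\le i}G_k^{>i}|U_k)$ shows that

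$$
H(X|U_k)-H(G_k|U_k)=\sum_{i=1}^n\big[H(X_i|X^{<i}U_{k,i})-H(G_{k,i}|X^{<i}U_{k,i})\big].
$$

Write $W=X^{<i}U_{k,i}$. The channel's randomness at time $i$ is jointly independent of $W$ and the inputs. Hence

$$
\begin{aligned}
H(G_{k,i}|W)&=\tfrac32+\tfrac14H(Z_{k,i}|W)+\tfrac14H(Z_{k,i}+Y_{k,i}|W)\\
&\ge\tfrac32+\tfrac14H(Z_{k,i}Y_{k,i}|W)\\
&\ge\tfrac32+\tfrac14H(Y_{k,i}|W).
\end{aligned}
$$

The first inequality is strong subadditivity, and the second holds because $Z_{k,i}$ is classical. Substitution in (9) yields

$$
\begin{aligned}
n(R_1+R_2)\le{}&n(c_m^0+\varepsilon_m)+o(n)\\
&+\frac12\sum_{k=1}^2\sum_{i=1}^n\Big[H(X_i|X^{<i})-2I(X_i;U_{k,i}|X^{<i})-\tfrac12H(Y_{k,i}|U_{k,i}X^{<i})\Big].
\end{aligned}
$$

For each value of $X^{<i}$, the state of $X_iA_{k,i}U_{k,i}$ is a strategy, and $Y_{k,i}$ is generated from it by the test with fresh randomness. Every bracket is thus an average of values of $J$, and is at most $\Theta$. This proves the second inequality in (7) and completes the proof of Theorem 1. ∎

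## VI. Quantum channels and more receivers

For a network $\mathcal H$, let $\mathcal P(\mathcal H)\subset\mathbb R^K$ be the convex hull of the origin and the indicator vectors $\mathbf 1_e$ for $e\in\mathcal H$. It is a simplex for pairwise assistance and the unit cube for unrestricted assistance.

**Theorem 2.** *For every $K\ge2$ there are a constant $c_K$ and entanglement-breaking channels $\mathcal Q_t$, $t=2,3,\dots$, with $K$ receivers, such that for every network $\mathcal H$,*

$$
(\log t)\,\mathcal P(\mathcal H)\ \subseteq\ \mathcal C_{\mathcal H}(\mathcal Q_t)\ \subseteq\ (\log t+K\log\log t+c_K)\,\mathcal P(\mathcal H).
$$

Set $h=Kt$ and $d=h^2$. Let $\Pi_j$ project onto the symmetric subspace $\mathrm{Sym}^j(\mathbb C^d)$, which has dimension $d_j=\binom{d+j-1}{j}$. For the invariant probability measure on pure states, $\int\psi^{\otimes j}d\psi=\Pi_j/d_j$. On the system $A=\mathrm{Sym}^h(\mathbb C^d)$, define the channels

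$$
\mathcal M_r(\rho)=d_h\int\operatorname{Tr}\big[\bar\psi^{\otimes h}\rho\big]\,\psi^{\otimes r}\,d\psi ,\qquad r\ge1,
$$

where the bar denotes complex conjugation. These are qudit versions of the universal-NOT map [21].

The input of $\mathcal Q_t$ consists of $A$ and classical labels $g_1,\dots,g_K\in\mathbb Z_d^2$. The channel applies $\mathcal M_K$ to $A$. It then applies the Weyl (generalized Pauli) operator with label $g_k$ to the $k$th output qudit, and gives that qudit to Bob $k$. Classical controls of this kind go back to Shor [22], and were combined with entanglement-breaking channels in [23].

### A. Achievable rates

Fix $e\in\mathcal H$. For each channel use, the source prepares a maximally entangled state on two copies of $\mathrm{Sym}^h(\mathbb C^d)$, in the occupation-number basis. States of this form are used in telecloning [24]. Alice receives the first copy. Each Bob in $e$ receives $t$ of the $h$ qudits of the second, and any remaining qudits are discarded.

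Alice feeds her copy into $A$. Before the Weyl operator acts, Bob $k$'s output and his $t$ qudits are in the state

$$
\int\psi^{\otimes(t+1)}d\psi=\Pi_{t+1}/d_{t+1}.
$$

Averaging over $g_k$ turns this into $(\mathbb I/d)\otimes\Pi_t/d_t$. The Holevo information between a uniform $g_k$ and Bob $k$'s systems is therefore

$$
\log\frac{d\,d_t}{d_{t+1}}=\log\frac{d(t+1)}{d+t}\ge\log t,
$$

since $d\ge t^2$. The other labels do not affect his state. By Fact 5, all Bobs in $e$ can receive at this rate simultaneously. Time sharing proves the first inclusion.

### B. Converse for an arbitrary network

Alice may choose the labels by measuring her shares, so conditioning on the labels can correlate the sources. We make this effect negligible by analysing $\mathcal M_r$ with $r$ much larger than $K$.

**Lemma 4.** *Apply $\mathcal M_r^{\otimes n}$ to the $A^n$ part of any state on $A^nT$, and call the output $E$. Then*

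$$
I(E;T)\le nr\log(h+1),\qquad H(E)\ge nr(\log d-\eta_r),
$$

*where $\eta_r=\log r+(rh/d)\log d$.*

*Proof.* The unnormalized Choi operator of $\mathcal M_r$ is $\kappa\Pi_{h+r}$, with $\kappa=d_h/d_{h+r}$. Direct calculation gives

$$
\kappa d_r=\binom{h+r}{r}\gamma,\qquad\text{where }\ \gamma=\prod_{j=0}^{r-1}\frac{d+j}{d+h+j}\ \text{ satisfies }\ 1-\frac{rh}d\le\gamma\le1.
$$

Since $\Pi_{h+r}\le\Pi_h\otimes\Pi_r$, the map $\rho\mapsto\kappa\Pi_r\operatorname{Tr}\rho-\mathcal M_r(\rho)$ is completely positive. Taking tensor powers, the output state satisfies $\omega^{ET}\le\kappa^n\Pi_r^{\otimes n}\otimes\omega^T$. Hence $H(E|T)\ge-n\log\kappa$. Together with $H(E)\le n\log d_r$, this gives

$$
I(E;T)\le n\log\binom{h+r}r\le nr\log(h+1).
$$

For the second bound we use Bombieri's inequality [25]. For unit vectors $u\in\mathrm{Sym}^h$ and $v\in\mathrm{Sym}^r$, it states that

$$
\langle u\otimes v|\Pi_{h+r}|u\otimes v\rangle\ge\binom{h+r}r^{-1}.
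$$

To see this, write $\Pi_{h+r}$ as an average of permutations. A permutation that exchanges $j$ qudits between the two groups contributes the trace of the product of the $j$-qudit marginals of $u$ and $v$. This is nonnegative, and it equals 1 for the fraction $\binom{h+r}{r}^{-1}$ of permutations with $j=0$.

It follows that $\mathcal M_r(\rho)\ge\gamma\,\Pi_r/d_r$ for every state $\rho$. By concavity, every output has entropy at least $\gamma\log d_r$. Since $(d/r)^r\le d_r\le d^r$, this is at least $r(\log d-\eta_r)$.

Finally, we argue as in Shor's additivity proof [26]. The joint state of the first $i-1$ outputs and the $i$th output is a mixture of product states whose second factors are outputs of $\mathcal M_r$. By concavity of conditional entropy, each of the $n$ terms in the chain rule for $H(E)$ is at least $r(\log d-\eta_r)$. ∎

Now consider an $\mathcal H$-assisted code. Let $M$ denote all the messages, $\Gamma$ all the labels, and $T=T_1\cdots T_K$. Imagine feeding $A^n$ into $\mathcal M_r^{\otimes n}$. Write its output as $E=E_1\cdots E_r$, where $E_j$ contains the $j$th qudit from each use.

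Given $M\Gamma$, the real state of $B_k^nT_k$ equals that of any $E_jT_k$, up to a known unitary on $E_j$. By strong subadditivity and Lemma 4,

$$
\begin{aligned}
I(M_kT_k;B_k^n)&\le n\log d-H(E_1|T_kM\Gamma)\\
&\le n\log d-\tfrac1rH(E|T_kM\Gamma)\\
&=n\log d-\tfrac1rH(E|M\Gamma)+\tfrac1rI(E;T_k|M\Gamma)\\
&\le n\eta_r+\tfrac1rI(Z;T_k),
\end{aligned}\tag{10}
$$

where $Z=M\Gamma E$. Since $I(M;T)=0$, Lemma 4 also gives

$$
I(Z;T)\le H(\Gamma)+I(E;T|M\Gamma)\le2nK\log d+nr\log(h+1).\tag{11}
$$

Independence of the sources enters through an inequality of Shearer type (see [27]). Take weights $\lambda_k\ge0$ and put $\Lambda=\max_{e\in\mathcal H}\sum_{k\in e}\lambda_k$. Let $L_e$ comprise the Bobs' shares of source $e$, and order the sources arbitrarily. The $L_e$ are independent, and $T_k$ is a subsystem of $(L_e)_{e\ni k}$. The chain rule and data processing give

$$
I(Z;T_k)\le\sum_{e\ni k}I(L_e;ZL_{<e}),\qquad I(Z;T)=\sum_eI(L_e;ZL_{<e}).
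$$

Hence $\sum_k\lambda_kI(Z;T_k)\le\Lambda\,I(Z;T)$.

Choose $r=\lceil2K\log d\rceil$, and note that $\sum_k\lambda_k\le K\Lambda$. Combining the last inequality with (3), (10) and (11), we find

$$
\sum_k\lambda_kR_k\le\Lambda\big[\log(h+1)+1+K\eta_r\big]\le\Lambda\big[\log t+K\log\log t+c_K\big]
$$

for a constant $c_K$ depending only on $K$. Here $\Lambda$ is the maximum of $\lambda\cdot x$ over $\mathcal P(\mathcal H)$. This polytope is closed under decreasing coordinates within the nonnegative orthant, so its supporting inequalities with $\lambda\ge0$ determine it there. The second inclusion of Theorem 2 follows. ∎

### C. Comparing networks

**Corollary.** *Fix $K\ge2$.*

1. *If $\mathcal H$ consists of all groups of at most $j$ receivers, where $1\le j\le K$, then $S_{\mathcal H}(\mathcal Q_t)/S_{\rm pair}(\mathcal Q_t)\to j$ as $t\to\infty$. In particular, the factor $K$ in (2) is optimal.*
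2. *For two networks, $\mathcal C_{\mathcal H}(\mathcal N)\subseteq\mathcal C_{\mathcal H'}(\mathcal N)$ holds for all quantum channels $\mathcal N$ with $K$ receivers if and only if $\mathcal H\subseteq\mathcal H'$. A single channel $\mathcal Q_t$, with $t$ large enough, witnesses every non-inclusion.*

*Proof.* The largest coordinate sum in $\mathcal P(\mathcal H)$ is $\max_{e\in\mathcal H}|e|$, which gives the first statement. In the second, sufficiency is immediate. If $e\in\mathcal H\setminus\mathcal H'$, then no member of $\mathcal H'$ contains $e$. By Theorem 2, the Bobs in $e$ can receive a total rate $|e|\log t$ under $\mathcal H$, but at most $(|e|-1+o(1))\log t$ under $\mathcal H'$. ∎

## VII. Stabilizer states

Stabilizer states cannot produce either separation. For two receivers this follows from the decomposition of tripartite stabilizer states into GHZ states and EPR pairs [28]. The argument below needs no such decomposition, and works for any number of receivers.

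**Theorem 3.** *Suppose a code for a broadcast channel uses $\mathcal H$-assistance together with an additional, independent pure stabilizer state of qubits, distributed in any way among all the parties. The encoder and decoders are arbitrary. Then the stabilizer state can be replaced by shared randomness and sender–receiver EPR pairs, without changing the block length, the rates or any receiver's error probability. In particular, such states do not enlarge $\mathcal C_{\mathcal H}$.*

*Proof.* Condition on the existing shared randomness. Let $T=T_1\cdots T_K$ now denote the Bobs' part of the stabilizer state, and $T'$ their part of the other sources. We may give Alice a purification of each other source.

Let $\mathcal S$ be the subgroup of the stabilizer that acts trivially on Alice's qubits. The state of $T$ is

$$
\sigma=\frac{\Pi}{\operatorname{Tr}\Pi},\qquad\Pi=\frac1{|\mathcal S|}\sum_{g\in\mathcal S}g.
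$$

Let $\mathcal G_k$ be the group of Pauli operators on $T_k$ that commute with all of $\mathcal S$. By symplectic Gram–Schmidt, a local Clifford change of basis splits $T_k$ into three registers $L_kZ_kJ_k$. Up to phases, $\mathcal G_k$ is then generated by all Pauli operators on $L_k$ and the diagonal ones on $Z_k$.

Let $\mathcal D_k$ dephase $Z_k$ and replace $J_k$ by the maximally mixed state. This channel preserves the Pauli operators in $\mathcal G_k$ and annihilates the others. It has two properties.

First, for every extension $\omega^{FT}$ of $\sigma$, the channel $\mathcal D_k$ fixes $\omega^{FT_k}$. Indeed, a Pauli operator $O$ on $T_k$ outside $\mathcal G_k$ anticommutes with some element of $\mathcal S$. Thus $\Pi O\Pi=0$, and since $\omega=\Pi\omega\Pi$, we have $\operatorname{Tr}_T[O\omega]=0$.

Second, for some distribution $p$ of $z=(z_1,\dots,z_K)$,

$$
\Big(\bigotimes_k\mathcal D_k\Big)(\sigma)=\sum_zp(z)\,|z\rangle\langle z|\otimes\pi^{L}\otimes\pi^{J},\tag{12}
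$$

where $L=L_1\cdots L_K$, $J=J_1\cdots J_K$, and $\pi$ denotes the maximally mixed state. To see this, note that an element of $\mathcal S$ commutes with every Pauli operator on every $L_k$, so it acts trivially on $L$. If it survives all the $\mathcal D_k$, it is also trivial on $J$ and diagonal on each $Z_k$.

For a message tuple $m$, let $\omega_m^{A'^nTT'}$ be the state produced by the original encoder. Its marginal on $TT'$ is $\sigma\otimes\sigma'$, where $\sigma'$ is the state of $T'$. By (12), applying all the $\mathcal D_k$ to $\omega_m$ gives

$$
\sum_zp(z)\,|z\rangle\langle z|\otimes\omega_{m,z}^{A'^nLT'}\otimes\pi^J,\qquad\text{with }\ \omega_{m,z}^{LT'}=\pi^L\otimes\sigma'.
$$

This state can be produced without the stabilizer resource. The parties share $z\sim p$, and Alice shares EPR pairs with each $L_k$. She then holds a purification of $\pi^L\otimes\sigma'$, so by Fact 1 she can create $\omega_{m,z}$. Bob $k$ prepares $Z_k$ and $J_k$ locally and runs his original decoder.

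By the first property, the joint state of the channel input and Bob $k$'s systems is the same as before. So is his error probability. The probability that some Bob errs is at most the sum of the individual error probabilities, so achievable rates are preserved. ∎

## VIII. Discussion

A broadcast channel does not in general have a single entanglement-assisted capacity region. The region of [1] is the smallest member of a family indexed by networks. For quantum channels, the Corollary determines all inclusions within this family that hold universally. The gain over pairwise assistance can approach a factor $K$, although the receivers in our protocols are not entangled with one another. What they need is a correlated state whose purification is held by the sender.

This bears on the question of [1] about the resemblance between the assisted quantum theory and the classical one. Classically, the capacity region is the same however shared randomness is distributed, because the randomness can be fixed. Theorem 1 shows that entanglement lacks this property even when the channel and the messages are classical. Theorem 3 shows that the property survives for qubit stabilizer states once EPR pairs are free.

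Our result for classical channels is qualitative. The proof neither computes the gap nor identifies the best tripartite state. The factor $K$ and the full hierarchy of networks are proved only for quantum channels. We do not know whether classical channels can exhibit either, nor whether there is a simple description of all the states that improve on EPR pairs for some channel.

## Appendix A. Standard results

**Fact 1** (consequences of Uhlmann's theorem [29]). Every extension of $\sigma^U$ can be obtained from a purification of $\sigma$ by a channel on the purifying system. If $\|\omega^U-\sigma^U\|_1\le\varepsilon$ for a state $\omega^{FU}$, then $\sigma$ has an extension $\omega'^{FU}$ with $\|\omega-\omega'\|_1\le2\sqrt\varepsilon$. By dephasing, $\omega'$ can be taken classical on every register of $F$ that is classical in $\omega$, and on every register of $U$ that is classical in both $\omega$ and $\sigma$.

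**Fact 2** ([30]). If $\|\omega^{YU}-\omega'^{YU}\|_1=\varepsilon\le1$, then the values of $H(Y|U)$ in the two states differ by at most $4\varepsilon\log|Y|+2h_2(\varepsilon)$.

**Fact 3** ([31]). If $F$ is classical, some measurement on $U$ guesses $F$ with probability $2^{-H_{\min}(F|U)}\ge2^{-H(F|U)}$. If $F$ is a bit, the optimal measurement can be taken projective.

**Fact 4** (privacy amplification [32]). Let $\omega^{CE}$ be classical on $C$, and let $0<R<H(C|E)$. There are functions $g_n$, with values in a set of size $2^{\lceil nR\rceil}$, such that in $\omega^{\otimes n}$ the state of $g_n(C^n)E^n$ is within $o(1)$ in trace norm of a uniform variable tensored with $(\omega^E)^{\otimes n}$.

**Fact 5** ([33]). For a memoryless classical–quantum channel $z\mapsto\rho_z^B$ and any input distribution, every rate below $I(Z;B)$ is achievable.

## Appendix B. Proof of Lemma 3

Let $\chi(b)=e^{2\pi ib/q}$. For $\xi\in\mathbb F_q$, consider the matrix with entries $\chi(\xi f(c_1,c_2))$. Its operator norm is $|\mathsf C|$ if $\xi=0$. Otherwise it is the tensor product of a Fourier matrix of norm $q^{m/2}$ and a rank-one matrix of norm $q$, so its norm is $|\mathsf C|q^{-m/2}$.

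Let $\mathsf S_1,\mathsf S_2\subseteq\mathsf C^n$ have densities $\alpha_1,\alpha_2>0$, and choose $c_k\in\mathsf S_k$ uniformly and independently. For $\xi\in\mathbb F_q^n$ of Hamming weight $|\xi|$, and for $0<\theta\le1$, the norm bound gives

$$
\big|\mathbb E\,\chi(\xi\cdot f(c_1,c_2))\big|\le\min\big\{1,(\alpha_1\alpha_2)^{-1/2}q^{-m|\xi|/2}\big\}\le(\alpha_1\alpha_2)^{-\theta/2}q^{-\theta m|\xi|/2}.
$$

Put $\zeta=\log(1+q^{1-\theta m/2})$. Fourier inversion shows that for every $x\in\mathbb F_q^n$,

$$
\Pr\{f(c_1,c_2)=x\}\le q^{-n}(\alpha_1\alpha_2)^{-\theta/2}\,2^{n\zeta}.\tag{13}
$$

Suppose first that $f(C_1,C_2)=x$ with probability one. Apply (13) at length $nj$ to the typical sets for $j$ independent copies of $C_1$ and of $C_2$. These sets have sizes $2^{j(H(C_k)+o(1))}$. Their product contains $2^{j(H(C_1C_2)+o(1))}$ jointly typical pairs, on each of which $f=(x,\dots,x)$. Taking logarithms and letting $j\to\infty$ gives

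$$
I(C_1;C_2)\ge n\log q-\frac\theta2\big(2n\log|\mathsf C|-H(C_1)-H(C_2)\big)-n\zeta.
$$

In the general case, apply this bound conditionally on each value of $X$. With $\Delta=2n\log|\mathsf C|-H(C_1|X)-H(C_2|X)$, we obtain

$$
\begin{aligned}
H(C_1C_2)&=H(X)+2n\log|\mathsf C|-\Delta-I(C_1;C_2|X)\\
&\le H(X)+n\big(2\log|\mathsf C|-\log q+\zeta\big)-(1-\theta/2)\Delta.
\end{aligned}
$$

The sum $I(X;C_1)+I(X;C_2)$ is at most $\Delta$, and also at most $2n\log q$. Therefore

$$
(1-\theta/2)\Delta\ge I(X;C_1)+I(X;C_2)-n\theta\log q.
$$

The lemma follows with $\theta=m^{-1/2}$ and $\varepsilon_m=\zeta+\theta\log q$. ∎
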